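# A Short Proof of the Oracle Property of Penalized Constrained Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The penalized constrained maximum likelihood (PCML) estimator of Zhai and Han (2022) fits a regression model to an internal study while borrowing summary information from a fixed number of external studies, some of which may describe other populations. For a correctly specified likelihood satisfying the usual score identities, and under their regularity and tuning conditions, the estimator discards the invalid information and is asymptotically as efficient as an oracle that knows which information is valid. We give a short, elementary proof of this theorem. We keep the empirical likelihood weights as variables and do not pass to a saddle-point problem. One comparison with an explicit feasible point then bounds the estimation error and the weights together. The rate of the Lagrange multiplier, selection consistency, asymptotic normality, and oracle efficiency follow from the first-order conditions.

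## 1. Introduction

Results published by large external studies can sharpen the analysis of a smaller internal study. Constrained maximum likelihood (CML) methods do this by expressing the results as moment constraints and imposing them through empirical likelihood weights (e.g., Qin 2000; Chatterjee et al. 2016). A constraint derived from a different population may be false, however, and imposing it causes bias.

Zhai and Han (2022) gave each constraint a bias parameter and shrank these parameters with the adaptive group Lasso (Zou 2006; Wang and Leng 2008), as Liao (2013) had done with the adaptive Lasso for the generalized method of moments. Their main result is the oracle property of the resulting PCML estimator. Related results exist for other estimators, including ones that account for uncertainty in the external summaries (Hu et al. 2022; Zhai and Han 2024) and local solutions of penalized empirical likelihood with many moments (Chang, Shi, and Zhang 2021).

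The customary analysis of empirical likelihood estimators eliminates the weights, which leaves a minimization over the parameters of a maximum over a Lagrange multiplier. Zhai and Han (2022) derive their theory from this saddle-point representation. In the standard form of that argument (Newey and Smith 2004, Lemmas A1–A3), one confines the multiplier to a shrinking ball, proves that the inner maximum is attained there, and bounds the sample moments with trial multipliers, first at a slow rate and then at the right one.

In this article we prove the oracle property without these steps, under the conditions of Zhai and Han (2022), which are restated in Section 3. The argument rests on the quantity $R=-\sum_i\log(np_i)$, where the $p_i$ are the weights. First, $R$ bounds the difference between a weighted and an unweighted average. Second, this bound and a comparison with explicit weights show that

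$$D\le O_p(1)+o_p(1)D,$$

where $D$ is the sum of the fitted $R$ and a multiple of $n\|\hat\beta-\beta_0\|^2$. Hence $D=O_p(1)$. Third, bounded $R$ forces the multiplier to be $O_p(n^{-1/2})$. Last, a nonzero estimated bias for a valid study would require a larger multiplier. Selection is therefore consistent, and two linear equations give the limit distribution.

The individual tools are known. The closest antecedent is Duchi, Glynn, and Namkoong (2021), who study generalized empirical likelihood through its weights. Lemma 13 of their arXiv version bounds $\sum_i(np_i-1)^2$ on a divergence ball of fixed radius. Here the radius is random and not known in advance to be bounded. We use a bound that grows only linearly in $R$, so that it can be absorbed in the inequality above.

That bound comes from the classical comparison of Kullback–Leibler divergence with Hellinger distance; see Kitamura, Otsu, and Evdokimov (2013) for Hellinger methods in moment models. Our explicit weights are the regression, or Euclidean likelihood, weights (Deville and Särndal 1992; Owen 2001), also used by Namkoong (2026). Comparing a penalized criterion with its value at the truth is standard for the Lasso (Bühlmann and van de Geer 2011). The selection step follows Zou (2006), and the final linearization is in the manner of Qin and Lawless (1994).

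## 2. The PCML Method

### 2.1. Setting and Notation

The internal study is an iid sample $(Y_i,X_i,Z_i)$, $i=1,\dots,n$. The conditional density of $Y$ is $f(Y|X,Z;\beta_0)$ for some $\beta_0\in B\subset\mathbb R^q$. Write $\ell(\beta)=\log f(Y|X,Z;\beta)$ and $s(\beta)=\partial\ell(\beta)/\partial\beta$. A subscript $i$ denotes evaluation at the $i$th observation, and a bar denotes a sample average.

There are $K$ external studies, with $K$ fixed. Study $k$ reports a value $\theta^*_{(k)}$, treated as nonrandom, for a model with score function $h_{(k)}$. It supplies the moment function

$$g_{(k)}(\beta)=\int h_{(k)}(y,X;\theta^*_{(k)})\,f(y|X,Z;\beta)\,dy .$$

Stack these blocks into $g(\beta)\in\mathbb R^d$, and let $\gamma_0=\mathbb E\,g(\beta_0)\in T\subset\mathbb R^d$. The valid and invalid studies are indexed by

$$\mathcal K_{=0}=\{k:\gamma_{0(k)}=0\},\qquad \mathcal K_{\ne0}=\{k:\gamma_{0(k)}\ne0\}.$$

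The only feature of this construction that we use is that $g$ depends on the data through $(X,Z)$. In particular, taking each coordinate as a block covers component-wise shrinkage.

### 2.2. The Estimator in Terms of Its Weights

For a probability vector $p=(p_1,\dots,p_n)$ and for $\gamma\in T$, define

$$R(p)=-\sum_{i=1}^n\log(np_i),\qquad P(\gamma)=\sum_{k=1}^K a_k\|\gamma_{(k)}\|,\qquad a_k=\lambda_n\|\tilde\gamma_{(k)}\|^{-w}.$$

Here $w>0$ is fixed, $\lambda_n>0$ is a tuning parameter, and $\tilde\gamma$ is a consistent first-step estimator of $\gamma_0$. If $\tilde\gamma_{(k)}=0$, then $a_k=\infty$, with the convention $\infty\cdot0=0$.

The PCML estimator $(\hat\beta,\hat\gamma)$ and its weights $\hat p$ solve

$$\min_{\beta\in B,\ \gamma\in T,\ p}\ \{-n\bar\ell(\beta)+R(p)+nP(\gamma)\}\quad\text{subject to}\quad p_i\ge0,\ \ \sum_i p_i=1,\ \ \sum_i p_i\{g_i(\beta)-\gamma\}=0. \tag{1}$$

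This is the defining problem of Zhai and Han (2022), written as a minimization. As there, the estimator is presumed to exist. Our results apply to any measurable global minimizer.

The oracle CML estimator $\hat\beta_{\rm or}$ minimizes $-n\bar\ell(\beta)+R(p)$ subject to $\sum_ip_ig_{(k)i}(\beta)=0$ for $k\in\mathcal K_{=0}$ only.

## 3. Asymptotic Properties

The assumptions and theorems are numbered as in Zhai and Han (2022). The oracle property consists of Theorems 3 and 5. All proofs are in the Appendix.

### 3.1. Consistency and the Parametric Rate

**Assumption 1.**

(i) $B\times T$ is compact.

(ii) $M(\beta)=\mathbb E\,\ell(\beta)$ has $\beta_0$ as its only maximizer in $B$.

(iii) For each $\beta\in B$, $\ell$ is almost surely continuous at $\beta$.

(iv) $m=\sup_{B\times T}\|g(\beta)-\gamma\|$ satisfies $\mathbb E\,m^\alpha<\infty$ for some $\alpha>2$.

(v) $\Omega=\operatorname{var}\{g(\beta_0)\}$ is nonsingular.

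(vi) $\sup_B|\bar\ell(\beta)-M(\beta)|$ and $\sup_B\|\bar g(\beta)-\mathbb E\,g(\beta)\|$ are $O_p(n^{-1/2})$.

(vii) $\lambda_n=O_p(n^{-\xi})$ for some $\xi\in(1/\alpha,1/2)$.

**Theorem 1 (Consistency).** *Under Assumption 1, $\hat\beta\to\beta_0$ in probability. If also $\mu(\beta)=\mathbb E\,g(\beta)$ is continuous at $\beta_0$, then $\hat\gamma\to\gamma_0$ in probability.*

The continuity of $\mu$ is an addition to the original statement of this preliminary theorem. The proof gives $\hat\gamma=\mu(\hat\beta)+o_p(1)$, which shows where it enters. It follows from Assumption 2(ii), so it places no restriction on Theorems 2–5.

**Assumption 2.** There is a neighborhood $N$ of $\beta_0$ for which the following hold.

(i) $(\beta_0,\gamma_0)$ is an interior point of $B\times T$.

(ii) $g$ is continuously differentiable on $N$, and $\mathbb E\sup_N\|\partial g(\beta)/\partial\beta^T\|<\infty$.

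(iii) $\ell$ is twice continuously differentiable on $N$, and $\mathbb E\sup_N\|\partial s(\beta)/\partial\beta^T\|<\infty$.

(iv) $S_0=-\mathbb E\{\partial s(\beta_0)/\partial\beta^T\}$ is nonsingular, and the usual score identities hold:

$$\mathbb E\{s(\beta_0)\mid X,Z\}=0,\qquad \mathbb E\{s(\beta_0)s(\beta_0)^T\}=S_0. \tag{2}$$

(v) $\lambda_n=o_p(n^{-1/2})$.

The identities (2) are those of a correctly specified regular likelihood. Zhai and Han (2022) use them without listing them. They underlie their variance formulas, including the statement that the maximum likelihood estimator $\hat\beta_{\rm MLE}$ has asymptotic variance $[\mathbb E\{s(\beta_0)s(\beta_0)^T\}]^{-1}$.

**Theorem 2 ($\sqrt n$-Consistency).** *Under Assumptions 1 and 2,*

*(i) $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$;*

*(ii) $\|\hat\gamma-\gamma_0\|=O_p(n^{-1/2})$;*

*(iii) with probability approaching one, $\rho\mapsto\sum_i\log[1-\rho^T\{g_i(\hat\beta)-\hat\gamma\}]$ has a unique maximizer $\hat\rho$, and $\|\hat\rho\|=O_p(n^{-1/2})$.*

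By Theorem 4, the order in (ii) cannot in general be improved.

### 3.2. Consistent Selection of External Studies

For the valid biases to be estimated as exact zeros, the tuning parameter must not vanish too quickly.

**Assumption 3.** The first-step estimator is $\tilde\gamma=\bar g(\hat\beta_{\rm MLE})$, or any estimator with $\tilde\gamma-\gamma_0=O_p(n^{-1/2})$. In addition, $n^{1/2+w/2}\lambda_n\to\infty$ in probability.

**Theorem 3 (Selection Consistency).** *Under Assumptions 1–3, $\Pr[\{k:\hat\gamma_{(k)}\ne0\}=\mathcal K_{\ne0}]\to1$.*

### 3.3. Limit Distribution and Oracle Efficiency

List the valid studies first, and let the subscripts $=0$ and $\ne0$ select the blocks in $\mathcal K_{=0}$ and $\mathcal K_{\neq0}$. Put $\eta=(\beta^T,\gamma_{\ne0}^T)^T$, with true value $\eta_0$ and estimate $\hat\eta$. Define $\Omega_0=\operatorname{var}\{g_{=0}(\beta_0)\}$ and

$$G=\mathbb E\,\frac{\partial g(\beta_0)}{\partial\beta^T}=\begin{pmatrix}G_0\\ G_{\ne0}\end{pmatrix},\qquad G_\eta=\begin{pmatrix}G_0&0\\ G_{\ne0}&-I\end{pmatrix},\qquad S=\begin{pmatrix}S_0&0\\0&0\end{pmatrix}.$$

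Empty blocks are omitted.

**Theorem 4 (Asymptotic Normality).** *Under Assumptions 1–3,*

$$\sqrt n(\hat\eta-\eta_0)\xrightarrow{d}\mathcal N\big(0,\ (S+G_\eta^T\Omega^{-1}G_\eta)^{-1}\big).$$

**Theorem 5 (Oracle Efficiency).** *Under Assumptions 1–3,*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N\big(0,\ (S_0+G_0^T\Omega_0^{-1}G_0)^{-1}\big),$$

*and $\sqrt n(\hat\beta-\hat\beta_{\rm or})\to0$ in probability.*

## 4. Discussion

The proof is short because the rates are established before any multiplier is introduced. A multiplier is then needed at only one point, where the ordinary Lagrange rule supplies it and $R(\hat p)$ bounds it. There is no inner maximization to control, no uniform expansion of a profiled criterion, and no partitioned matrix to invert. Our comparison with Zhai and Han (2022) rests on the account of the proofs in their main text; we have not consulted their online supplement.

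The argument also needs slightly less than is assumed. Theorems 2–5 use only the $\hat\beta$ part of Theorem 1 and the bound $\max_i m_i=o_p(n^{1/2})$. They therefore remain true with $\alpha=2$, without Assumption 1(vii), and with Assumption 1(vi) weakened to $\sup_B|\bar\ell-M|=o_p(1)$. Like the original results, they concern a fixed data distribution, fixed $K$, and external summaries without sampling error.

## Appendix: Proofs

Assertions about the sample are understood to hold with probability approaching one. Write

$$u_i=g_i(\beta_0)-\gamma_0,\qquad \hat u_i=g_i(\hat\beta)-\hat\gamma,\qquad \hat R=R(\hat p),\qquad a=\sum_{k\in\mathcal K_{\ne0}}a_k .$$

Both $\|u_i\|$ and $\|\hat u_i\|$ are at most $m_i$. Since $\tilde\gamma$ is consistent, $a=O_p(\lambda_n)$.

### A.1. Standard Facts

First, $\max_i m_i=o_p(n^{1/\alpha})$, because

$$\Pr(\max_i m_i>\epsilon n^{1/\alpha})\le\epsilon^{-\alpha}\,\mathbb E[m^\alpha 1\{m^\alpha>\epsilon^\alpha n\}]\to0.$$

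Second, let $\psi(\theta)$ be a function of one observation that is almost surely continuous at $\theta_0$ and is dominated near $\theta_0$ by an integrable variable. By dominated convergence, $\mathbb E\sup_{\|\theta-\theta_0\|\le\delta}\|\psi(\theta)-\psi(\theta_0)\|\to0$ as $\delta\to0$. The law of large numbers then gives $\bar\psi(\theta)=\mathbb E\,\psi(\theta_0)+o_p(1)$ uniformly on any ball of radius $o_p(1)$ about $\theta_0$. We call this the local law of large numbers.

Third, suppose that Assumptions 1 and 2 hold, and put $V_n=\sqrt n\,\bar s(\beta_0)$ and $W_n=\sqrt n\,\bar u$. By (2), $s(\beta_0)$ is uncorrelated with $g(\beta_0)$. Hence $(V_n,W_n)$ converges in distribution to $\mathcal N\{0,\operatorname{diag}(S_0,\Omega)\}$. For any consistent $\beta_n$, put $b=\sqrt n(\beta_n-\beta_0)$, which need not be bounded. Taylor's formula and the local law of large numbers give

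$$n\{\bar\ell(\beta_0)-\bar\ell(\beta_n)\}=-V_n^Tb+\tfrac12b^T\{S_0+o_p(1)\}b\ \ge\ \kappa\|b\|^2-O_p(1), \tag{A.1}$$

$$\sqrt n\,\bar s(\beta_n)=V_n-\{S_0+o_p(1)\}b,\qquad \sqrt n\{\bar g(\beta_n)-\gamma_0\}=W_n+\{G+o_p(1)\}b, \tag{A.2}$$

where $\kappa>0$ is a quarter of the smallest eigenvalue of $S_0$.

### A.2. Two Lemmas

**Lemma 1.** *Let $p$ be a probability vector with positive entries, and let $R=R(p)$. Then $R\ge0$ and, for any vectors $v_1,\dots,v_n$,*

$$\text{(a)}\quad \Big\|\sum_ip_iv_i-\bar v\Big\|\le2\Big(\frac Rn\Big)^{1/2}\Big(\frac1n\sum_i\|v_i\|^2\Big)^{1/2}+\frac Rn\max_i\|v_i\|,$$

$$\text{(b)}\quad \sum_i\Big(\frac1{np_i}-1\Big)^2\le4Re^{2+2R}.$$

*Proof.* Put $x_i=np_i$ and $t_i=\sqrt{x_i}-1$. Since $\log x_i=2\log(1+t_i)\le2t_i$, we have $x_i-1-\log x_i\ge t_i^2$. As $\sum_ix_i=n$, it follows that

$$R=\sum_i(x_i-1-\log x_i)\ge\sum_it_i^2 .$$

For (a), write $\sum_ip_iv_i-\bar v=n^{-1}\sum_i(2t_i+t_i^2)v_i$ and apply the Cauchy–Schwarz inequality to the linear term.

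For (b), each summand $x_i-1-\log x_i$ is at most $R$, so $x_i^{-1}\le e^{1+R}$. Thus $|x_i^{-1}-1|=|t_i|(x_i^{-1/2}+x_i^{-1})\le2e^{1+R}|t_i|$. Square and sum. ∎

**Lemma 2.** *Under Assumption 1, all $\hat p_i$ are positive, $P(\hat\gamma)$ is finite, and*

$$n\{\bar\ell(\beta_0)-\bar\ell(\hat\beta)\}+\hat R\le O_p(1)+na\|\hat\gamma-\gamma_0\|. \tag{A.3}$$

*Proof.* Let $C=n^{-1}\sum_i(u_i-\bar u)(u_i-\bar u)^T$, which converges in probability to $\Omega$. Set

$$e_i=(u_i-\bar u)^TC^{-1}\bar u,\qquad p_i^0=(1-e_i)/n .$$

Then $\sum_ie_i=0$ and $n^{-1}\sum_ie_iu_i=\bar u$. Also $\max_i|e_i|\le2\|C^{-1}\bar u\|\max_im_i=o_p(1)$. Hence $(\beta_0,\gamma_0,p^0)$ is feasible in (1). Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

$$R(p^0)\le\sum_ie_i^2=n\bar u^TC^{-1}\bar u=O_p(1).$$

The minimum in (1) is at most the value at this point. So $\hat R$ and $P(\hat\gamma)$ are finite, and the left side of (A.3) is at most $R(p^0)+n\{P(\gamma_0)-P(\hat\gamma)\}$. The valid blocks contribute nonpositive terms to $P(\gamma_0)-P(\hat\gamma)$. The others contribute at most $a\|\hat\gamma-\gamma_0\|$, by the triangle inequality. ∎

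Taking $p=\hat p$ and $v_i=\hat u_i$ in Lemma 1(a), and using $\sum_i\hat p_i\hat u_i=0$, we obtain

$$\|\hat\gamma-\bar g(\hat\beta)\|\le O_p(1)\,(\hat R/n)^{1/2}+o_p(n^{1/\alpha})\,\hat R/n. \tag{A.4}$$

### A.3. Proofs of the Theorems

**Proof of Theorem 1.** The function $M$ is continuous. Indeed, given $\beta$ and $\epsilon>0$, Assumptions 1(iii) and 1(vi) provide a realization of $\bar\ell$, for some $n$, that is continuous at $\beta$ and uniformly within $\epsilon$ of $M$.

Divide (A.3) by $n$. The boundedness of $T$ and Assumptions 1(vi) and 1(vii) give

$$\{M(\beta_0)-M(\hat\beta)\}+\hat R/n=O_p(n^{-\xi}),$$

and both terms are nonnegative. Since $M$ is continuous on a compact set with unique maximizer $\beta_0$, the bound on the first term makes $\hat\beta$ consistent. Since $\xi>1/\alpha$, the bound on the second makes the right side of (A.4) $o_p(1)$. Therefore $\hat\gamma=\bar g(\hat\beta)+o_p(1)=\mu(\hat\beta)+o_p(1)$. ∎

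**Proof of Theorem 2.** Put

$$b=\sqrt n(\hat\beta-\beta_0),\qquad c=\sqrt n(\hat\gamma-\gamma_0),\qquad D=\kappa\|b\|^2+\hat R.$$

Because $\hat\beta$ is consistent, (A.1) and (A.2) apply to it. By (A.4) and (A.2),

$$\|c\|\le\sqrt n\|\hat\gamma-\bar g(\hat\beta)\|+\sqrt n\|\bar g(\hat\beta)-\gamma_0\|\le O_p(1)\big(\hat R^{1/2}+\hat R+1+\|b\|\big)\le O_p(1)(1+D).$$

Insert this and (A.1) into (A.3). Since $\sqrt n\,a=o_p(1)$,

$$D\le O_p(1)+\sqrt n\,a\|c\|\le O_p(1)+o_p(1)D.$$

Hence $D=O_p(1)$, and so $b$, $c$, and $\hat R$ are all $O_p(1)$. This proves (i) and (ii).

For (iii), hold at zero the blocks of $\gamma$ in which $\hat\gamma$ vanishes. In the remaining variables, (1) is continuously differentiable near its minimizer, and only the equality constraints are active. The local law of large numbers gives $n^{-1}\sum_i\hat u_i\to0$ and $n^{-1}\sum_i\hat u_i\hat u_i^T\to\Omega$ in probability. So the vectors $(1,\hat u_i^T)^T$ span $\mathbb R^{d+1}$, which means that the Jacobian of the constraints has full row rank.

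The Lagrange rule therefore provides $\nu$ and $\hat\rho$ for which

$$-n\bar\ell(\beta)+R(p)+nP(\gamma)+\nu\Big(\sum_ip_i-1\Big)-n\hat\rho^T\sum_ip_i\{g_i(\beta)-\gamma\}$$

is stationary at the minimizer. Multiplying the derivative in $p_i$ by $\hat p_i$ and summing shows that $\nu=n$. The derivatives in $p_i$, $\beta$, and the free blocks of $\gamma$ then give

$$\frac1{n\hat p_i}=1-\hat\rho^T\hat u_i, \tag{A.5}$$

$$\bar s(\hat\beta)+\hat G^T\hat\rho=0,\qquad\text{where }\hat G=\sum_i\hat p_i\,\partial g_i(\hat\beta)/\partial\beta^T, \tag{A.6}$$

$$\hat\rho_{(k)}=-a_k\hat\gamma_{(k)}/\|\hat\gamma_{(k)}\|\qquad\text{whenever }\hat\gamma_{(k)}\ne0. \tag{A.7}$$

By (A.5) and Lemma 1(b),

$$n\hat\rho^T\{\Omega+o_p(1)\}\hat\rho=\sum_i(\hat\rho^T\hat u_i)^2\le4\hat Re^{2+2\hat R}=O_p(1),$$

so $\hat\rho=O_p(n^{-1/2})$. Finally, $\sum_i\log(1-\rho^T\hat u_i)$ is strictly concave in $\rho$. By (A.5), $\hat\rho$ lies in its domain and the gradient there is $-n\sum_i\hat p_i\hat u_i=0$. Thus $\hat\rho$ is its unique maximizer. ∎

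**Proof of Theorem 3.** We first check that the choice $\tilde\gamma=\bar g(\hat\beta_{\rm MLE})$ is $\sqrt n$-consistent. The estimator $\hat\beta_{\rm MLE}$ is consistent because $M(\beta_0)-M(\hat\beta_{\rm MLE})\le2\sup_B|\bar\ell-M|$. It makes the left side of (A.1) nonpositive, so it is $\sqrt n$-consistent. Then (A.2) gives $\tilde\gamma-\gamma_0=O_p(n^{-1/2})$.

If $k\in\mathcal K_{\ne0}$, then $\hat\gamma_{(k)}\ne0$ by Theorem 2(ii). If $k\in\mathcal K_{=0}$, then

$$\sqrt n\,a_k=n^{1/2+w/2}\lambda_n\big/\|\sqrt n\,\tilde\gamma_{(k)}\|^{w}\to\infty$$

in probability, whereas $\sqrt n\,\hat\rho=O_p(1)$. By (A.7), $\hat\gamma_{(k)}\ne0$ requires $\|\hat\rho_{(k)}\|=a_k$, and the probability of this tends to zero. ∎

**Proof of Theorems 4 and 5.** Put $r=\sqrt n\,\hat\rho$. Theorem 3, (A.7), and $\sqrt n\,a=o_p(1)$ give

$$c_{=0}=0,\qquad r_{\ne0}=o_p(1). \tag{A.8}$$

Multiplying (A.5) by $\hat p_i\hat u_i$ and summing gives the exact identity

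$$\bar g(\hat\beta)-\hat\gamma=-\hat\Omega\hat\rho,\qquad\text{where }\hat\Omega=\sum_i\hat p_i\hat u_i\hat u_i^T .$$

Since $\|\hat\rho\|\max_im_i=o_p(1)$, (A.5) also gives $\max_i|n\hat p_i-1|=o_p(1)$. The summands of $\hat G$ and $\hat\Omega$ have integrable envelopes, so replacing $\hat p_i$ by $1/n$ changes these matrices by $o_p(1)$. They therefore converge in probability to $G$ and $\Omega$. Substituting (A.2) into (A.6) and into the last identity yields

$$S_0b=V_n+G^Tr+o_p(1),\qquad \Omega r=-(W_n+Gb-c)+o_p(1). \tag{A.9}$$

For Theorem 4, let $\tau=\sqrt n(\hat\eta-\eta_0)$. By (A.8), the equations (A.9) can be written as

$$S\tau=\begin{pmatrix}V_n\\0\end{pmatrix}+G_\eta^Tr+o_p(1),\qquad \Omega r=-(W_n+G_\eta\tau)+o_p(1).$$

Eliminating $r$ and writing $J=S+G_\eta^T\Omega^{-1}G_\eta$, we get

$$J\tau=\begin{pmatrix}V_n\\0\end{pmatrix}-G_\eta^T\Omega^{-1}W_n+o_p(1)\xrightarrow{d}\mathcal N(0,J).$$

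The matrix $J$ is positive definite, because $Sv=0$ and $G_\eta v=0$ together force $v=0$. Theorem 4 follows.

For Theorem 5, keep only the valid rows of the second equation in (A.9). By (A.8), the two equations become

$$S_0b=V_n+G_0^Tr_{=0}+o_p(1),\qquad \Omega_0r_{=0}=-(W_{n,=0}+G_0b)+o_p(1).$$

Eliminating $r_{=0}$ and writing $J_0=S_0+G_0^T\Omega_0^{-1}G_0$, we get

$$b=J_0^{-1}\big(V_n-G_0^T\Omega_0^{-1}W_{n,=0}\big)+o_p(1)\xrightarrow{d}\mathcal N(0,J_0^{-1}). \tag{A.10}$$

The oracle estimator is the case of (1) in which $g$ is replaced by $g_{=0}$, $T$ is a closed ball about zero, and every $a_k=\infty$. Our proofs used the $a_k$ only through $a=O_p(\lambda_n)$ and $\sqrt n\,a_k\to\infty$ for $k\in\mathcal K_{=0}$, and both conditions hold trivially in that case. So $\sqrt n(\hat\beta_{\rm or}-\beta_0)$ has the same expansion (A.10), and $\sqrt n(\hat\beta-\hat\beta_{\rm or})=o_p(1)$. ∎

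## References

Bühlmann, P., and van de Geer, S. (2011), *Statistics for High-Dimensional Data*, Berlin: Springer.

Chang, J., Shi, Z., and Zhang, J. (2021), "Culling the Herd of Moments with Penalized Empirical Likelihood," arXiv:2108.03382.

Chatterjee, N., Chen, Y.-H., Maas, P., and Carroll, R. J. (2016), "Constrained Maximum Likelihood Estimation for Model Calibration Using Summary-Level Information From External Big Data Sources," *Journal of the American Statistical Association*, 111, 107–117.

Deville, J.-C., and Särndal, C.-E. (1992), "Calibration Estimators in Survey Sampling," *Journal of the American Statistical Association*, 87, 376–382.

Duchi, J. C., Glynn, P. W., and Namkoong, H. (2021), "Statistics of Robust Optimization: A Generalized Empirical Likelihood Approach," *Mathematics of Operations Research*, 46, 946–969; arXiv:1610.03425.

Hu, W., Wang, R., Li, W., and Miao, W. (2022), "Semiparametric Efficient Fusion of Individual Data and Summary Statistics," arXiv:2210.00200.

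Kitamura, Y., Otsu, T., and Evdokimov, K. (2013), "Robustness, Infinitesimal Neighborhoods, and Moment Restrictions," *Econometrica*, 81, 1185–1201.

Liao, Z. (2013), "Adaptive GMM Shrinkage Estimation with Consistent Moment Selection," *Econometric Theory*, 29, 857–904.

Namkoong, H. (2026), "Empirical Likelihood for Directionally Differentiable Functionals," arXiv:2603.27743.

Newey, W. K., and Smith, R. J. (2004), "Higher Order Properties of GMM and Generalized Empirical Likelihood Estimators," *Econometrica*, 72, 219–255.

Owen, A. B. (2001), *Empirical Likelihood*, Boca Raton, FL: Chapman & Hall/CRC.

Qin, J. (2000), "Combining Parametric and Empirical Likelihoods," *Biometrika*, 87, 484–490.

Qin, J., and Lawless, J. (1994), "Empirical Likelihood and General Estimating Equations," *The Annals of Statistics*, 22, 300–325.

Wang, H., and Leng, C. (2008), "A Note on Adaptive Group Lasso," *Computational Statistics & Data Analysis*, 52, 5277–5286.

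Zhai, Y., and Han, P. (2022), "Data Integration with Oracle Use of External Information from Heterogeneous Populations," *Journal of Computational and Graphical Statistics*, 31, 1001–1012.

Zhai, Y., and Han, P. (2024), "Integrating External Summary Information under Population Heterogeneity and Information Uncertainty," *Electronic Journal of Statistics*, 18, 5304–5329.

Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.
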